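# Binary Factorizations that Compete with the SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many binary factors are needed to approximate a binary matrix as well as $k$ real factors do, and show that the answer is $2^{\tilde\Theta(\sqrt k)}$, whatever the dimensions of the matrix.

For every binary $A$, there is a disjoint union of $2^{O(\sqrt k\log^{10}k)}$ bicliques whose Frobenius error is within a constant factor of that of the rank-$k$ SVD. Some matrices require $2^{\Omega(\sqrt k)}$ bicliques, even if overlaps are allowed. This settles the relative-error version of the log-rank problem up to logarithmic factors. We also determine the price of disjointness in Binary Matrix Factorization: $k$ overlapping bicliques can be replaced by $2^{O(\sqrt k)}$ disjoint ones with no increase in error, and this exponent is optimal up to a constant factor.

## 1. Introduction

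For $A\in\{0,1\}^{m\times n}$, let $\mathrm{SVD}_k(A)$ be the minimum of $\|A-M\|_F^2$ over real matrices $M$ of rank at most $k$. In *Binary Matrix Factorization* (BMF) over the integers, $M$ must instead have the form $UV$ with $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$. Such a product is a sum of $k$ all-ones rectangles, or bicliques. Kumar et al. (2019) find a constant-factor approximation to the best product in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time. Velingker et al. (2023) obtain a factor of $1+\epsilon$, also in singly exponential time.

These guarantees compare one binary factorization with another. They do not say how much is lost by insisting on binary factors, or how many extra factors would make up the loss. A second question arises because the bicliques may overlap, so that $UV$ need not be binary. The least number of disjoint rectangles that partition the ones of a binary matrix is its *binary rank*. How large a binary rank is needed to compete with $k$ overlapping bicliques?

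When $\mathrm{SVD}_k(A)=0$, the first question is a form of the log-rank problem of Lovász & Saks (1988). A binary matrix of real rank $k$ has communication complexity $O(\sqrt k\log k)$ (Lovett, 2016), and in fact $O(\sqrt k)$ (Sudakov & Tomon, 2023). Its binary rank is therefore $2^{O(\sqrt k)}$. The known communication lower bounds are only quadratic in $\log k$ (Göös et al., 2018; Pabbaraju, 2026). Hunter et al. (2024) extend the underlying rectangle bounds to nonnegative integer matrices.

The SVD of a noisy matrix, however, is neither integral nor nonnegative, and its entries may be large. We know of no earlier bound subexponential in $k$ for either of our questions.

### 1.1. Our contributions

We show that for an absolute constant $C$, every binary $A$ has a binary approximation $B$ with

$$\|A-B\|_F^2\le C\cdot \mathrm{SVD}_k(A)$$

and deterministic communication complexity $O(\sqrt k\log^{10}k)$ (Theorem 8). In particular, $B$ has binary rank $2^{O(\sqrt k\log^{10}k)}$. There is no additive error and no dependence on $m$ or $n$.

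When the benchmark is a BMF, both the constant and the logarithms can be removed. For binary $U,V$ of inner dimension $k$, some $B$ of binary rank $2^{O(\sqrt k)}$ satisfies $\|A-B\|_p\le\|A-UV\|_p$ for every binary $A$ and every entrywise $p$-norm, $1\le p<\infty$ (Theorem 10).

For either benchmark, a factor-$C$ approximation can require $2^{\Omega(\sqrt{k/C})}$ bicliques (Theorem 12). Thus the exponent $1/2$ is correct in the presence of noise, whatever the truth of the log-rank conjecture. Our upper bounds are existential, and we have not optimized the power of $\log k$ or the constant $C$, which is very large.

### 1.2. A motivation and an application

Kumar et al. (2019) use BMF to show an image on a passive display as a sequence of bicliques. A pixel covered twice is then twice as bright as intended, and removing overlaps without adding bicliques can be expensive. Let $A$ be the union of two $n\times n$ bicliques that share one edge. Their sum has error $1$. But $A$ contains $n-1$ copies of

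$$\begin{pmatrix}1&1&0\\1&z&1\\0&1&1\end{pmatrix}$$

that share only the entry $z$, and each has determinant $z-2$. Every binary matrix of rank two therefore has error at least $n-1$. Theorems 10 and 12 determine how many more bicliques are needed to avoid such a loss.

Our proof also applies to approximate rank. If $A$ is entrywise within $\epsilon$ of a rank-$r$ matrix, Theorem 4 computes it under any product distribution with error $O(\epsilon^2+1/r)$ using $\tilde O(\sqrt r)$ bits. For comparison, the worst-case bounds of Gál & Syed (2021) are $O(r)$ bits or $O(\sqrt r\log r)$ qubits.

## 2. Technical overview

A *protocol* is a binary tree in which each internal node splits the current rectangle by rows or by columns, and each leaf is labeled $0$ or $1$. Its *size* is its number of leaves. A matrix computed by a protocol of size $s$ has binary rank at most $s$ and communication complexity $O(\log s)$ (Kushilevitz & Nisan, 1997). We construct $B$ as follows.

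**Input:** $A\in\{0,1\}^{m\times n}$ and $k\ge2$.

**Output:** A protocol for $B$.

1. Project the rows of $A$ onto the span of $2k$ of them, obtaining $M$.
2. Cut the matrix into $\mathrm{poly}(k)$ clean and dirty rectangles. On a clean rectangle, rounding $M$ gives a binary matrix of rank $O(k)$. The dirty rectangles have total area $\mathrm{poly}(k)\cdot\mathrm{SVD}_k(A)$.
3. Compute the rounding exactly on each clean rectangle.
4. On each dirty rectangle, match the error of $M$ up to a constant factor, plus a $1/\mathrm{poly}(k)$ fraction of the area.

The difficulty is in Step 4. Write $M_{xy}=\langle u_x,v_y\rangle$. One can bias a rectangle toward small entries by reweighting rows and columns along a common random direction, as in Rothvoss (2014). Repeating this gives an entry weight roughly $e^{-tM_{xy}}$, so rare negative entries may take over. Low rank alone is also insufficient: inner products of Gaussian vectors stay spread out on all large rectangles (Chakrabarti & Regev, 2012).

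We instead minimize a single potential over all product distributions. It includes the nuclear norm of $M$, and optimality under reweighting one side then forces the third moment of $M$ to be small. That third moment is the rate at which a two-sided reweighting changes the variance. Since the variance is under control and $M$ is nearly binary, a two-sided reweighting lowers the potential unless the variance is already small.

It follows that some moderate reweighting of the rows alone, or of the columns alone, changes their covariance. The protocol splits off that reweighting, and an entropy of the singular values measures its progress.

Small random reweightings, and the role of third moments in them, come from stochastic localization (Eldan, 2013). Barak et al. (2017) use reweighting to prove a different real-valued analogue of Lovett's theorem. The unbalanced protocol trees follow Nisan & Wigderson (1995).

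## 3. Approximation with a small additive error

Let $\nu=\alpha\times\beta$ be a product distribution on rows and columns. Every real matrix decomposes as

$$P_{xy}=c+a(x)+b(y)+P^\nu_{xy},\tag{1}$$

where $a$, $b$, and all rows and columns of $P^\nu$ have mean zero. The four terms are orthogonal in $L^2(\nu)$, and $\operatorname{rank}P^\nu\le\operatorname{rank}P$. On the support of $\nu$, the SVD gives a *balanced factorization* $P^\nu_{xy}=\langle u_x,v_y\rangle$ with

$$\mathbf Eu=\mathbf Ev=0,\qquad \mathbf Euu^\top=\mathbf Evv^\top=\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_d>0).$$

Put $\mathrm{var}_\nu(P)=\sum\sigma_i^2=\mathbf E_\nu(P^\nu)^2$ and $\mathrm{nuc}_\nu(P)=\sum\sigma_i$. Both are continuous in $\nu$. Powers and functions inside expectations act entrywise, and $\|\cdot\|_*$ denotes the nuclear norm.

**Fact 1** *Let $\nu'=\alpha'\times\beta'$ be supported within the support of $\nu$. Let $K=\mathrm{Cov}_{\alpha'}(u)$ and $K'=\mathrm{Cov}_{\beta'}(v)$.*

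1. $\mathrm{var}_{\nu'}(P)=\operatorname{tr}(KK')\le\mathbf E_{\nu'}(P^\nu)^2$.
2. $\mathrm{nuc}_{\nu'}(P)\le\frac12(\operatorname{tr}(QK)+\operatorname{tr}(Q^{-1}K'))$ *for every $Q\succ0$.*
3. *If $\alpha'\le t\alpha$ and $\beta'\le t'\beta$, then $\mathrm{var}_{\nu'}(P)\le tt'\,\mathrm{var}_\nu(P)$ and $\mathrm{nuc}_{\nu'}(P)\le\sqrt{tt'}\,\mathrm{nuc}_\nu(P)$.*

**Proof:** We have $P^{\nu'}=\langle u-\mathbf E_{\alpha'}u,\ v-\mathbf E_{\beta'}v\rangle$, which gives the first part. For the second, multiply the two factors by $Q^{1/2}$ and $Q^{-1/2}$, and use $\|XY\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$. For the third, use $K\preceq t\Sigma$, $K'\preceq t'\Sigma$, and $Q=\sqrt{t'/t}\,I$. ■

**Fact 2** *For binary $A$ and a product distribution $\mu$, there are $x',y'$ such that $A_{xy}=A_{xy'}+A_{x'y}-A_{x'y'}$ except with probability at most $4\,\mathrm{var}_\mu(A)$. Hence, for any $M$, some protocol of size four has error at most $8\,\mathrm{var}_\mu(M)+8\,\mathbf E_\mu(A-M)^2$.*

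Indeed, for independent samples $(x,y)$ and $(x',y')$, the integer $A_{xy}-A_{xy'}-A_{x'y}+A_{x'y'}$ has mean square $4\,\mathrm{var}_\mu(A)$.

Our task is therefore to reduce the variance of $M$. Take its balanced factorization under $\mu=\mu_1\times\mu_2$, and for a row distribution $\alpha$ let

$$G(\alpha)=\Sigma^{1/2}\,\mathrm{Cov}_\alpha(u)\,\Sigma^{1/2}.$$

The nonzero eigenvalues of $G(\alpha)$ are the values $\sigma_i^2$ of $M$ under $\alpha\times\mu_2$, and $G(\mu_1)=\Sigma^2$. Call $\mu$ *$(T,\gamma)$-stable* if

$$\|G(\alpha)-\Sigma^2\|_*\le\gamma\,\mathrm{var}_\mu(M)\quad\text{for all distributions }\alpha\le e^T\mu_1,$$

and the same holds for columns.

**Lemma 3** *There is an absolute constant $\delta>0$, and for each $r\ge2$ there are $T=O(\sqrt r\log^4r)$ and $\gamma=\Omega(\log^{-2}r)$ with $\gamma\le1$, such that the following holds. If $A$ is binary, $\operatorname{rank}M\le r$, and $\mathbf E_\mu(A-M)^2<\delta\,\mathrm{var}_\mu(M)$, then $\mathrm{var}_\mu(M)\le1/3$ and $\mu$ is not $(T,\gamma)$-stable.*

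**Proof:** Let $\epsilon$ be a sufficiently small absolute constant, $\delta=\epsilon^2e^{-120/\epsilon}$, and $\rho=\mathrm{var}_\mu(M)$. Since $\mathrm{var}_\mu(A)\le1/4$, the triangle inequality gives $\rho\le1/3$ and $\mathrm{var}_\mu(A)\le1.1\rho$. Discard rows and columns outside the support of $\mu$.

Take $x',y'$ from Fact 2. Obtain $\mu'$ from $\mu$ by conditioning on the more likely value of $A_{xy'}$ and on the more likely value of $A_{x'y}$. Each marginal at most doubles, so under $\mu'$ the matrix $A$ equals a fixed bit except with probability at most $18\rho$. Replacing $(A,M)$ by $(1-A,1-M)$ affects neither the hypothesis nor stability. We may thus assume $\mathbf E_{\mu'}A\le18\rho$.

**Separating the scales.** Let $\hat u=\Sigma^{-1/2}u$ and $\hat v=\Sigma^{-1/2}v$. Delete each $\sigma_i<\sqrt{\delta\rho/r}$, and round the others down to the nearest of

$$\tau_j=\sqrt\rho\,(1+\sqrt\delta)^{-j},\qquad 1\le j\le L,$$

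where $L=O(\log r)$ depends only on $r$. Let $\hat u^j,\hat v^j$ consist of the $d_j$ coordinates rounded to $\tau_j$, and set

$$M_j=\tau_j\langle\hat u^j,\hat v^j\rangle,\qquad N=M-M^\mu+\sum_jM_j,\qquad\rho_0=\sum_j\tau_j^2d_j.$$

Then $\mathbf E_\mu(M-N)^2\le2\delta\rho$ and $0.9\rho\le\rho_0\le\rho$. It follows that

$$\mathbf E_{\mu'}(A-N)^2\le24\delta\rho,\qquad\mathbf E_{\mu'}N^2\le20\rho.\tag{2}$$

For every product distribution $\nu$, the matrix $N^\nu=\sum_jM_j^\nu$ has rank at most $r$. Choose

$$\gamma=\frac{\epsilon}{L^2},\qquad\lambda=\frac{\epsilon^2}{L^2},\qquad\theta=\frac{\lambda}{L\sqrt r},\qquad T=\frac{L/\epsilon+120}{\theta},$$

and suppose for contradiction that $\mu$ is stable. In the rest of this proof, constants in $O(\cdot)$ do not depend on $\epsilon$.

**Consequences of stability.** Call $\nu=\alpha\times\beta$ *admissible* if $\alpha\le e^T\mu_1$ and $\beta\le e^T\mu_2$. We claim that every admissible $\nu$ has a number $s\ge0$ with

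$$\sum_j\mathrm{var}_\nu(M_j)\ge\rho_0+s-2L\gamma\rho,\qquad \mathrm{var}_\nu(N)\ge\frac{\rho_0}2-6Ls-14L^2\gamma\rho.\tag{3}$$

In words, the scales can cancel only if the sum of their variances grows.

Let $K=\mathrm{Cov}_\alpha(\hat u)$ and $K'=\mathrm{Cov}_\beta(\hat v)$. We have $G(\alpha)-\Sigma^2=\Sigma(K-I)\Sigma$, and we rounded down, so the blocks satisfy

$$\tau_j\tau_l\|(K-I)_{jl}\|_*\le\gamma\rho,\qquad\tau_j\tau_l\|(K'-I)_{jl}\|_*\le\gamma\rho.\tag{4}$$

Fix $j$. Split $K_{jj}-I=\Delta_+-\Delta_-$ and $K'_{jj}-I=\Delta'_+-\Delta'_-$ into positive and negative parts, and put $s_j=\tau_j^2\operatorname{tr}(\Delta_+\Delta_+')\ge0$. Since $\Delta_-,\Delta'_-\preceq I$,

$$\mathrm{var}_\nu(M_j)=\tau_j^2\operatorname{tr}(K_{jj}K'_{jj})\ge\tau_j^2(d_j-\operatorname{tr}\Delta_--\operatorname{tr}\Delta'_-)+s_j\ge\tau_j^2d_j-2\gamma\rho+s_j.$$

This proves the first part of (3), with $s=\sum s_j$.

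Let $\Pi_j$ and $\Pi'_j$ project onto the eigenspaces of $K_{jj}$ and $K'_{jj}$ with eigenvalues at most $2$. Let $F_j=\tau_j\langle\Pi_j\hat u^j,\Pi_j'\hat v^j\rangle$. The vectors $\Pi_j\hat u^j$ and $(I-\Pi_j)\hat u^j$ are uncorrelated, with covariances at most $2I$ and $2\Delta_+$ respectively. The same holds for columns. Hence $F_j^\nu$ is orthogonal to $(M_j-F_j)^\nu$, and

$$\mathrm{var}_\nu(M_j-F_j)\le4s_j+8\gamma\rho,\qquad\mathrm{var}_\nu(F_j)\ge\tau_j^2d_j-3s_j-10\gamma\rho.$$

For $j\ne l$, inequality (4) gives

$$|\mathbf E_\nu F_j^\nu F_l^\nu|\le\tau_j\tau_l\|K_{jl}\|_*\,\|\Pi'_jK'_{jl}\Pi'_l\|_{\rm op}\le2\gamma\rho.$$

Thus $F=\sum F_j$ satisfies $\mathrm{var}_\nu(F)\ge\rho_0-3s-12L^2\gamma\rho$. By Cauchy–Schwarz, $\mathrm{var}_\nu(N-F)\le4Ls+8L^2\gamma\rho$. The second part of (3) follows from $\mathrm{var}_\nu(N)\ge\frac12\mathrm{var}_\nu(F)-\mathrm{var}_\nu(N-F)$.

**The potential.** Define

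$$\varphi(z)=3z^2+z\,\mathbf 1[|z|>\tfrac12],\qquad w(z)=z^2\,\mathbf 1[-1000\le z\le\tfrac12].$$

Then $z^2\le\varphi(z)\le5z^2$ and $w(N)\le(A-N)^2$. Let $\mathcal P$ consist of $N$ and the $2L$ matrices $N\pm M_j$. For a product distribution $\nu$, put

$$\begin{aligned}J(\nu)={}&\frac{\mathbf E_\nu\varphi(N)}\rho+\epsilon\ln\Big(1+\frac{\mathbf E_\nu w(N)}{\delta\rho}\Big)+\frac L{\epsilon\rho}\sum_j\mathrm{var}_\nu(M_j)\\&+\frac\theta\lambda\sum_{P\in\mathcal P}\mathrm{nuc}_\nu(P)+\theta\,\mathrm{KL}(\nu\|\mu).\end{aligned}$$

All five terms are nonnegative and continuous. From now on, $\nu=\alpha\times\beta$ is a minimizer of $J$, and unmarked expectations are under $\nu$.

We bound the minimum by evaluating at $\mu'$. There $K_{jj}\preceq2I$, so (4) gives $\mathrm{var}_{\mu'}(M_j)\le\tau_j^2d_j+3\gamma\rho$. Fact 1 gives $\mathrm{nuc}_{\mu'}(P)\le4\sqrt r$ for $P\in\mathcal P$. Using also (2), the five terms are at most $100$, $1$, $L\rho_0/(\epsilon\rho)+3$, $12$, and $1$. Therefore

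$$J(\nu)\le\frac{L\rho_0}{\epsilon\rho}+117\le\theta T.\tag{5}$$

The minimizer is admissible. To see this, take $x$ with $\alpha(x)>0$ and replace $\alpha$ by $(\alpha-t\mathbf 1_x)/(1-t)$, for small $t>0$. By Fact 1 and concavity of the logarithm, each of the first four terms grows by a factor of at most $1/(1-t)$. The derivative of the relative entropy at $t=0$ is $\mathrm{KL}(\alpha\|\mu_1)-\ln(\alpha(x)/\mu_1(x))$. Minimality gives

$$\theta\ln(\alpha(x)/\mu_1(x))\le J(\nu)\le\theta T,$$

and columns are handled in the same way.

Substituting the first part of (3) into (5) now yields

$$\mathbf EN^2\le120\rho\le40,\quad\mathbf Ew(N)\le\epsilon^2\rho,\quad Ls\le120\epsilon\rho,\quad\sum_j\mathrm{var}_\nu(M_j)\le2\rho.\tag{6}$$

By the second part of (3),

$$\mathrm{var}_\nu(N)\ge0.4\rho.\tag{7}$$

We will contradict (7) using two perturbations of $\nu$.

**Perturbing one side.** Fix $P\in\mathcal P$, and now let $u,v,\Sigma$ denote its balanced factorization under $\nu$. Let $z$ be a function of the row with $\mathbf Ez=0$ and $\mathbf Ez^2=1$. Put $e=\mathbf E[zu]$ and $Z=\mathbf E[zuu^\top]$. For small $t$, the distributions $\alpha_\pm=(1\pm tz)\alpha$ satisfy

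$$\mathrm{Cov}_{\alpha_\pm}(u)=\Sigma\pm tZ-t^2ee^\top.$$

Let $Y_{jl}=Z_{jl}/(\sigma_j+\sigma_l)$, so that $\operatorname{tr}(Y^2\Sigma)=\frac12\operatorname{tr}(YZ)$. Apply Fact 1 with $Q=I\mp tY$. Averaged over the two signs, $\mathrm{nuc}(P)$ decreases by at least

$$\frac{t^2}2\Big(\|e\|^2+\frac12\operatorname{tr}(YZ)\Big)-o(t^2).$$

By Fact 1, the other nuclear norms and the variances do not increase on average. The first term of $J$ is unchanged on average. Put $D=\delta\rho+\mathbf Ew(N)$. Up to $o(t^2)$, the logarithmic term decreases on average by $\frac{\epsilon t^2}2(\mathbf E[zw(N)]/D)^2$, and the last term increases by $\theta t^2/2$. Since $\nu$ is a minimizer and $\theta\le\epsilon$,

$$\|e\|^2\le\lambda,\qquad\sum_{j,l}\frac{Z_{jl}^2}{\sigma_j+\sigma_l}\le2\lambda,\qquad|\mathbf E[zw(N)]|\le D.\tag{8}$$

The same bounds hold for functions of the column.

Write $u_i$ for the $i$th coordinate of $u$, and take $z=u_i/\sqrt{\sigma_i}$. Then (8) gives $\sigma_i\le\lambda$ and

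$$\sum_{j,l\ge i}(\mathbf E[u_iu_ju_l])^2\le4\lambda\sigma_i^2.$$

The tensor $\mathbf Eu^{\otimes3}$ is symmetric. Grouping its entries by their smallest index bounds its squared Euclidean norm by $12\lambda\,\mathrm{var}_\nu(P)$. The same is true for $v$, so

$$|\mathbf E(P^\nu)^3|=|\langle\mathbf Eu^{\otimes3},\mathbf Ev^{\otimes3}\rangle|\le12\lambda\,\mathrm{var}_\nu(P)\qquad(P\in\mathcal P).\tag{9}$$

The identity $6pq^2=(p+q)^3+(p-q)^3-2p^3$, together with (6) and (9), gives

$$\sum_j|\mathbf E[N^\nu(M_j^\nu)^2]|=O(\lambda L\rho).\tag{10}$$

Now take $P=N$, and write $N=c+a+b+N^\nu$ as in (1). By Cauchy–Schwarz, (8), and $\sigma_1\le\lambda$,

$$|\mathbf E[a(N^\nu)^2]|=\Big|\sum_j\sigma_j\mathbf E[au_j^2]\Big|\le\Big(2\sum_j\sigma_j^3\Big)^{1/2}(2\lambda\,\mathbf Ea^2)^{1/2}=O(\lambda\rho).$$

The same holds with $b$ in place of $a$. Also $|\mathbf E[abN^\nu]|\le\sigma_1(\mathbf Ea^2\,\mathbf Eb^2)^{1/2}=O(\lambda\rho)$. Expanding $N^2$ and using (9), we obtain

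$$|\mathbf E[N^\nu N^2]-2c\,\mathrm{var}_\nu(N)|=O(\lambda\rho).\tag{11}$$

Finally, $|N|\le1000$ wherever $w(N)\neq0$. So (6) and the last part of (8) give

$$|\mathbf E[N^\nu w(N)]|\le\big(1000+|c|+\sqrt{\mathbf Ea^2}+\sqrt{\mathbf Eb^2}\big)D=O(D).\tag{12}$$

**Perturbing both sides.** Keep the balanced factorization of $N$ under $\nu$. For a uniformly random sign vector $g$ and small $t$, let

$$\nu_g=(1+t\langle g,u\rangle)\alpha\times(1-t\langle g,v\rangle)\beta.$$

The average of $\nu_g$ is $(1-t^2N^\nu)\nu$, and its marginals average to $\alpha$ and $\beta$. By Fact 1 with $Q=I$, no nuclear norm increases on average. The relative entropy increases on average by $t^2\mathrm{nuc}_\nu(N)+o(t^2)$. We bound the variances by the first part of Fact 1, and the logarithm by concavity. Minimality then implies

$$\frac{\mathbf E[N^\nu\varphi(N)]}\rho+\frac{\epsilon\,\mathbf E[N^\nu w(N)]}D+\frac L{\epsilon\rho}\sum_j\mathbf E[N^\nu(M_j^\nu)^2]\le\theta\,\mathrm{nuc}_\nu(N).$$

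The right side is at most $\theta\sqrt{40r}=O(\epsilon)$. By (10) and (12), it follows that $\mathbf E[N^\nu\varphi(N)]\le O(\epsilon\rho)$.

On the other hand, $|\varphi(z)-3z^2-z|\le\sqrt{w(z)}$. Hence (6), (11), and Cauchy–Schwarz give

$$\mathbf E[N^\nu\varphi(N)]\ge(1+6c)\,\mathrm{var}_\nu(N)-O(\epsilon\rho).$$

Splitting the negative entries of $N$ at $-1000$ shows that

$$c=\mathbf EN\ge-\sqrt{\mathbf Ew(N)}-\frac{\mathbf EN^2}{1000}\ge-\frac1{12}.$$

Thus $\mathrm{var}_\nu(N)=O(\epsilon\rho)$, which contradicts (7) for small $\epsilon$. ■

We next turn instability into progress. Let $f(t)=t\ln(e/t)$ on $[0,1]$ and $f(t)=1$ for $t>1$. This function is concave and nondecreasing. Define $\Psi(\mu)=\sum_if(\sigma_i^2)$ from the balanced factorization of $M$ under $\mu$. Then

$$\min(1,\mathrm{var}_\mu(M))\le\Psi(\mu)\le r.$$

For $0<t_0\le1/3$ and $t\ge0$,

$$f(t)\le t_0+t\ln(1/t_0)-(\sqrt t-\sqrt{t_0})^2.\tag{13}$$

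For $t\le1$, this is $\ln z\ge1-1/z$ at $z=\sqrt{t/t_0}$. For $t\ge1$, the right side is increasing in $t$.

Fix $\xi=r^{-c}$ for a constant $c\ge1$. Suppose that Lemma 3 applies to $\mu$ and that $\rho=\mathrm{var}_\mu(M)\ge\xi$. By symmetry, assume that a row distribution $\alpha$ witnesses instability. Write $\mu_1=p\alpha+(1-p)\alpha'$ with $p=e^{-T}$.

For $G\succeq0$, apply (13) to each pair of eigenvalues of $G$ and $\Sigma^2$, and weight it by the squared inner product of their eigenvectors. Summing gives

$$\operatorname{tr}f(G)\le\rho+\operatorname{tr}(G\ln\Sigma^{-2})-\|G^{1/2}-\Sigma\|_F^2.$$

Put $H=\|G(\alpha)^{1/2}-\Sigma\|_F$. Since $pG(\alpha)+(1-p)G(\alpha')\preceq\Sigma^2$ and $\ln\Sigma^{-2}\succeq0$,

$$p\Psi(\alpha\times\mu_2)+(1-p)\Psi(\alpha'\times\mu_2)\le\Psi(\mu)-pH^2.$$

We have $\gamma\rho<\|G(\alpha)-\Sigma^2\|_*\le H(H+2\sqrt\rho)$, so $H\ge\gamma\sqrt\rho/3$. Therefore

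$$\bar\rho:=\max(\rho,\operatorname{tr}G(\alpha))\le(H+\sqrt\rho)^2\le16H^2/\gamma^2.$$

Concavity gives $\Psi(\alpha\times\mu_2)\le rf(\bar\rho/r)\le\bar\rho\ln(er/\xi)$. With $\eta=\gamma^2/(16\ln(er/\xi))=\Omega(\log^{-5}r)$, we conclude that

$$(1+\eta)\,p\,\Psi(\alpha\times\mu_2)+(1-p)\Psi(\alpha'\times\mu_2)\le\Psi(\mu).\tag{14}$$

The protocol sends row $x$ left with probability $p\alpha(x)/\mu_1(x)$, and right otherwise. The conditional distributions at the children are $\alpha\times\mu_2$ and $\alpha'\times\mu_2$, so we can repeat. We stop at a node with distribution $\mu$ in any of three cases:

1. $\mathrm{var}_\mu(M)\le\max(\xi,\ \mathbf E_\mu(A-M)^2/\delta)$.
2. The path has taken $h=\lceil(2/\eta)\ln(r/\xi)\rceil=O(\log^6r)$ left steps.
3. The last $S=\lceil e^T\ln(h/\xi)\rceil$ steps all went right.

By (14), $(1+\eta)^{\#\text{left steps}}\Psi$ is a supermartingale. Leaves of the second kind therefore contribute at most $r(1+\eta)^{-h}\le\xi$ to the expectation of $\Psi$. Leaves of the third kind are reached with probability at most $h(1-p)^S\le\xi$. So the expectation of $\min(1,\mathrm{var}(M))$ over the leaves is at most $3\xi+\mathbf E(A-M)^2/\delta$, with the last expectation taken under the original distribution.

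Finish each leaf using Fact 2, and fix the random choices so that the error is at most its expectation. The size is at most $4(S+1)^h=2^{O(\sqrt r\log^{10}r)}$. We have proved the following.

**Theorem 4** *Fix $c\ge1$. For every binary $A$, real $M$ of rank at most $r$ with $r\ge2$, and product distribution $\mu$, some protocol of size $2^{O(\sqrt r\log^{10}r)}$ computes $A$ with error probability $O(\mathbf E_\mu(A-M)^2+r^{-c})$ under $\mu$.*

## 4. Relative Frobenius norm error

To remove the additive term, we use two known results.

**Theorem 5 (Guruswami & Sinop (2012))** *Every real matrix $A$ has a set of at most $2k$ rows such that projecting the rows of $A$ onto their span has squared Frobenius error at most $2\,\mathrm{SVD}_k(A)$.*

**Theorem 6 (Sudakov & Tomon (2023))** *A binary matrix of real rank at most $r$ is computed exactly by a protocol of size $2^{O(\sqrt r)}$.*

Theorem 5 makes one of the two factors binary. This lets us confine the errors to a small area.

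**Lemma 7** *Let $A$ be binary, and let $M=UV$ with $U\in\mathbb R^{m\times r}$, $V\in\{0,1\}^{r\times n}$, and $r\ge2$. There is a protocol tree of size $O(r^3)$, with each leaf marked clean or dirty, such that:*

1. *The dirty leaves have total area $O(r^{13})\|A-M\|_F^2$.*
2. *On each clean leaf, $M$ is entrywise within $1/(5r^2)$ of a binary matrix of rank less than $2r$.*

**Proof:** Let $v_y$ be column $y$ of $V$, and let $e_y=\sum_x(A_{xy}-M_{xy})^2$. Scan the columns in nondecreasing order of $e_y$. Call $y$ a *pivot* if $v_yv_y^\top$ is not a $\{-1,0,1\}$-combination of the matrices $v_{y'}v_{y'}^\top$ of earlier pivots $y'$.

The matrices of the pivots $y_1,\dots,y_h$ have distinct subset sums. Hence $2^h\le(h+1)^{r^2}$, and $h\le H$ for some $H=\Theta(r^3)$.

Let $Y_j$ consist of $y_j$ and the columns after it and before the next pivot. Let $Y_0$ consist of the columns before the first pivot. Put $\zeta=1/(20Hr^2)$ and

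$$S_j=\{x:\ |A_{xy_i}-M_{xy_i}|>\zeta\text{ for some }i\le j\}.$$

Mark $S_j\times Y_j$ dirty and $\overline{S_j}\times Y_j$ clean. For $y\in Y_j$, the ordering gives $|S_j|\le He_y/\zeta^2$. Summing over $y$ proves the first property.

Since $v_y$ is binary, for each fixed $x$ the quantity $M_{xy}^2-M_{xy}$ is a linear function of $v_yv_y^\top$. If $x\notin S_j$, its absolute value is at most $2\zeta$ at $y_1,\dots,y_j$, and so at most $2H\zeta$ on $Y_j$. Thus $M_{xy}$ is within $4H\zeta=1/(5r^2)$ of $0$ or $1$.

Consider any $2r\times2r$ submatrix of the rounding on a clean leaf. All its singular values are at most $2r$. It is within $2/(5r)$ in operator norm of a matrix of rank at most $r$, so $r$ of its singular values are at most $2/(5r)$. Its determinant is an integer of absolute value at most $(4/5)^r$, and hence is zero. ■

Take $M$ from Theorem 5 and apply Lemma 7 with $r=2k$. On clean leaves, compute the rounding of $M$ by Theorem 6. Each mistake occurs at an entry with $|A-M|\ge1/2$, so there are at most $4\|A-M\|_F^2$ of them. On each dirty leaf, apply Theorem 4 with the uniform distribution and $c=13$. These leaves contribute $O(\|A-M\|_F^2)$ mistakes in total. This gives our main result.

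**Theorem 8** *There is an absolute constant $C$ such that, for every binary $A$ and every $k\ge2$, some protocol of size $2^{O(\sqrt k\log^{10}k)}$ computes a binary matrix $B$ with $\|A-B\|_F^2\le C\cdot\mathrm{SVD}_k(A)$.*

## 5. Disjoint bicliques with $p$-norm error

When the benchmark is a sum of bicliques, the following theorem can replace Section 3.

**Theorem 9 (Hunter et al. (2024), Theorem 1.13)** *A nonnegative integer $m\times n$ matrix of rank $r$ with average entry at most $t$, where $t\ge1$, has a constant submatrix of size at least $2^{-O(t\sqrt r)}m\times2^{-O(t\sqrt r)}n$.*

Let $M=UV$ with $U,V$ binary of inner dimension $k\ge2$. Let $B_0=\min(M,1)$ entrywise, and let $\omega=\|M-B_0\|_1$ be the total overlap. For every binary $A$,

$$\|A-M\|_1=\|A-B_0\|_1+\omega.$$

It suffices to find $B$ with $\|B-B_0\|_1\le\omega$. Then, since all entries are integers,

$$\|A-B\|_p^p=\|A-B\|_1\le\|A-M\|_1\le\|A-M\|_p^p.$$

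Apply Lemma 7 to $B_0$ and $M$. On clean leaves $M=B_0$, which we compute by Theorem 6. Since $\|M-B_0\|_F^2\le k\omega$, the dirty area is $O(k^{14})\omega$.

On dirty leaves we use the recursion of Nisan & Wigderson (1995), stopping it early as Hunter et al. (2026) do for disjointness. Suppose $M$ has rank at most $r$ on the current rectangle $X\times Y$, where initially $r=k$.

1. If $r=1$, the support of $M$ is a rectangle, and we compute $B_0$ exactly.
2. If the average entry exceeds $3$, output $1$. The area of $X\times Y$ is at most half of the overlap it contains, so these leaves cost at most $\omega/2$ in total.
3. Otherwise take a constant submatrix $X'\times Y'$ from Theorem 9. By the Frobenius rank inequality, the ranks on $X'\times Y$ and $X\times Y'$ sum to at most $r+1$. Split off the one of smaller rank and recurse on it with bound $\lceil r/2\rceil$. Continue on the remainder with bound $r$.

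After $2^{O(\sqrt r)}\ln(1/\xi)$ consecutive splits with the same bound, at most a $\xi$ fraction of the area remains, and we label it $0$. There are at most $k$ levels, so this discards at most a $k\xi$ fraction of the dirty area. For a suitable $\xi=\Theta(k^{-15})$, it costs at most $\omega/2$. The size on each dirty leaf is at most

$$\prod_{i=0}^{\lceil\log_2k\rceil}2^{O(\sqrt{k/2^i})}\cdot O(\log k)=2^{O(\sqrt k)}.$$

**Theorem 10** *For all binary $U,V$ of inner dimension $k\ge2$, some protocol of size $2^{O(\sqrt k)}$ computes a binary matrix $B$ such that $\|A-B\|_p\le\|A-UV\|_p$ for every binary $A$ and every $1\le p<\infty$.*

## 6. Lower bounds

We use set disjointness under a product distribution, whose $\Omega(\sqrt k)$ communication bound goes back to Babai et al. (1986). The bound against the SVD is a short consequence of the following theorem.

**Theorem 11 (Razborov (1992))** *There is $c>0$ such that the following holds for all large $\ell\equiv3\pmod4$. For $t=0,1$, let $\nu_t$ be uniform on pairs of $(\ell+1)/4$-element subsets of $[\ell]$ with intersection size $t$. Then every rectangle $Q$ satisfies $\nu_1(Q)\ge c\,\nu_0(Q)-2^{-c\ell}$.*

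Let $C\ge1$, and let $c_0$ be a small absolute constant. Put $q=\lceil C/c_0\rceil\ell$, where $\ell\equiv3\pmod 4$ is as large as possible subject to $q\ell\le k$. For large $k/C$, we have $\ell=\Theta(\sqrt{k/C})$. Index rows and columns by $[q]^\ell$, and set

$$M_{xy}=|\{i:x_i=y_i\}|,\qquad A=\min(M,1).$$

The matrix $M$ is a sum of $q\ell$ bicliques, one for each position and symbol. The row sets for the first position partition the rows, so $1-M$ also has rank at most $k$.

A uniformly random entry of $M$ is binomial with mean $\kappa=\ell/q\le c_0/C$. Hence $\mathbf E(A-M)^2\le\mathbf E[M(M-1)]\le\kappa^2$, while $\Pr[M=0]\ge1/2$ and $\Pr[M=1]\ge\kappa/2$. For an integer matrix $W$ and $A'\in\{A,1-A\}$, it follows that

$$\|A'-W\|_F^2\le C\|A-M\|_F^2\ \Longrightarrow\ \mathbf E\big[|A'-W|\ \big|\ M=t\big]\le2c_0\quad(t=0,1).\tag{15}$$

Write $F_t=\mathbf E[W\mid M=t]$.

We embed $a,b\in\{0,1\}^\ell$ as a row and a column using shared randomness $\chi$. It consists of a uniform permutation $\pi$ of $[\ell]$ and, independently for each $i$, a uniform triple of distinct symbols $s_i,s_i',s_i''$. Set $x_{\pi(i)}=s_i$ if $a_i=1$, and $s_i'$ otherwise. Set $y_{\pi(i)}=s_i$ if $b_i=1$, and $s_i''$ otherwise. Then $(x,y)$ is uniform subject to $M_{xy}=|a\wedge b|$. For fixed $\chi$, rectangles pull back to rectangles.

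**Competing with the SVD.** Let $W$ be a sum of $R$ rectangles with

$$\|(1-A)-W\|_F^2\le C\cdot\mathrm{SVD}_k(1-A)\le C\|A-M\|_F^2.$$

By (15), $F_0\ge1-2c_0$ and $F_1\le2c_0$. Summing Theorem 11 over the rectangles and averaging over $\chi$ gives $F_1\ge cF_0-R2^{-c\ell}$. Hence $R=2^{\Omega(\ell)}$.

**Competing with overlapping bicliques.** The ones of $A$ have a small cover by rectangles, so here we must use disjointness of the rectangles. We compare intersection sizes $0$, $1$, and $2$, in the spirit of Klauck (2010), using the information method of Bar-Yossef et al. (2004).

Let $W$ have binary rank $R$ and satisfy $\|A-W\|_F^2\le C\|A-M\|_F^2$. Then $F_0\le2c_0$, $F_1\ge1-2c_0$, and $F_2\le1$. Let $\Pi$ name the rectangle of $W$ containing $(x,y)$, or be $\bot$ if there is none.

For each $l\in[\ell]$, draw independent uniform bits $D_l,Z_l$. Set $(a_l,b_l)=(Z_l,0)$ if $D_l=0$, and $(0,Z_l)$ otherwise. In *experiment $i$*, overwrite $(a_i,b_i)$ by $(1,1)$. Let $I_{ij}=I(\Pi;Z_j\mid\chi,D)$ in that experiment. The $Z_j$ are independent given $(\chi,D)$, so $\sum_{j\ne i}I_{ij}\le\ln(R+1)$. Some pair $i\ne j$ therefore satisfies

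$$I_{ij}+I_{ji}\le\iota:=\frac{2\ln(R+1)}{\ell-1}.$$

For $a,b\in\{0,1\}^2$, place $a,b$ at coordinates $(i,j)$ and draw the other coordinates as above. Let $P_{a,b}(\tau)$ be the probability of $\tau=(\chi,(D_l)_{l\ne i,j},\Pi)$, restricted to outcomes with $\Pi\ne\bot$. Its total mass is $F_{|a\wedge b|}$. Given $\chi$ and the $D_l$, the row and column are independent. Thus $P_{a,b}(\tau)=f_\tau(a)g_\tau(b)$ for nonnegative functions $f_\tau,g_\tau$.

By Pinsker's inequality, a uniform bit that selects between two distributions $P,P'$ has mutual information at least $\|P-P'\|_1^2/8$ with the sample. Condition on the two values of $D_j$ in experiment $i$, and of $D_i$ in experiment $j$. This shows that each of

$$P_{11,10}-P_{10,10},\quad P_{10,11}-P_{10,10},\quad P_{11,01}-P_{01,01},\quad P_{01,11}-P_{01,01}$$

has $\ell_1$ norm at most $4\sqrt\iota$. Let $E(\tau)$ be the sum of their absolute values.

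For $s,t\ge0$ we have $st\ge1-|1-s|-|1-t|$. Together with the product form, this gives the pointwise bound

$$P_{11,11}\ge\max(P_{10,10},P_{01,01})-E.$$

The product form also gives

$$\min(P_{10,10},P_{01,01})\le\sqrt{P_{10,01}P_{01,10}}\le\tfrac12(P_{10,01}+P_{01,10}).$$

Summing over $\tau$,

$$1\ge F_2\ge2F_1-F_0-16\sqrt\iota\ge2-6c_0-16\sqrt\iota.$$

So $\iota=\Omega(1)$, and again $R=2^{\Omega(\ell)}$.

**Theorem 12** *Let $C\ge1$, and let $k/C$ be sufficiently large.*

1. *There is a binary $A$ such that all binary $U',V'$ with $\|A-U'V'\|_F^2\le C\cdot\mathrm{SVD}_k(A)$ have inner dimension $2^{\Omega(\sqrt{k/C})}$.*
2. *There are binary $A,U,V$, with $U,V$ of inner dimension $k$, such that every binary $B$ with $\|A-B\|_F^2\le C\|A-UV\|_F^2$ has binary rank $2^{\Omega(\sqrt{k/C})}$.*

## 7. Conclusions

Matching $k$ real factors up to a constant takes $2^{\tilde\Theta(\sqrt k)}$ binary factors in the worst case. Matching $k$ overlapping bicliques takes $2^{\Theta(\sqrt k)}$ disjoint ones. We do not know whether the logarithms in the first bound are necessary. It also remains open whether the factorization of Theorem 8 can be found in $2^{\tilde O(\sqrt k)}\mathrm{poly}(mn)$ time, which would give a bicriteria algorithm for BMF that is subexponential in $k$.
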